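# Stability of link analysis without random jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Borodin showed that, on authority connected graphs, SALSA is stable and HITS is not. We ask which other variations of HITS are stable without being randomized. We consider all methods that update each weight by a continuous, homogeneous, strictly increasing function of the neighbouring weights, chosen from the link structure within a fixed radius. Graphs are authority connected and of bounded degree and, as in the result for SALSA, only pages that already have a backward-link may gain one. We show that every such method is of one of two kinds. Either a constant number of links, between pages of exponentially small weight, can move almost all of the authority weight, or on every graph all authorities have the same weight up to a constant factor. If the update does not detect cycles, the stability constant is bounded or exponential, and it is bounded exactly when the eigenvector has a local closed formula, as it does for SALSA. Updates that detect short cycles can have a stability constant of order $n^\gamma$ for any $0<\gamma<1$.

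**keywords** link structure, stability, lower bounds, HITS, SALSA, nonlinear eigenvectors

## 1 Introduction

Lee and Borodin [1] call a link analysis algorithm stable if a perturbation changes its output by at most a constant times the weight of the pages involved. They show that HITS [2] fails this test on authority connected graphs, and they obtain stable algorithms by adding random jumps. SALSA [3] is their one algorithm that is stable on these graphs with no jumps. However, SALSA is degenerate there: its eigenvector is the vector of in-degrees, so an endorsement never travels further than one link. There are many other ways to normalize HITS, or to make it nonlinear, and one may hope that some of them keep the stability of SALSA without its degeneracy. This paper shows that, for a broad class of methods, none does.

Earlier work on stability treats algorithms individually. Borodin et al. [4] analyze a list of algorithms under an unweighted definition, and Lempel and Moran [5] study rank stability on authority connected graphs. Ng et al. [6] and Segarra and Ribeiro [7] bound the movement of an eigenvector in terms of the eigengap. Martin et al. [8] and Sharkey [9] study how eigenvector centrality localizes. Closest in spirit is the characterization of the in-degree ranking in [4] by label independence, monotonicity and locality. There, locality of the *output* is an axiom. Here only the update is local, and locality of the output is deduced from stability. We know of no earlier classification of this kind.

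We work on authority connected graphs of bounded degree, with the perturbations that [1] allows for SALSA. After defining *local methods*, we show the following: 1) Every local method either has an exponential stability constant, witnessed by a constant number of links, or gives all authorities comparable weights on every graph. 2) A local method that does not detect cycles is stable if and only if, apart from some small trees, its eigenvector has a local closed formula. Otherwise it is exponentially unstable. 3) If the update uses only the degrees of a vertex and of its neighbours, this formula is a function of the in-degree for all pages of in-degree at least two. Finally, we construct methods that detect short cycles and have intermediate stability constants.

Several ideas in the proofs are borrowed. Lemmas 1 and 2 are standard nonlinear Perron–Frobenius theory [10]. Comparing a solution with its own translate is the sliding method [11]. Obtaining a potential from the absence of drift follows the pattern of Livšic's theorem [12]. That a very small perturbation can relocate a ground state is known for Schrödinger operators [13], and symmetric copies are used in impossibility proofs for reputation systems [14].

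## 2 Overview of algorithms

The *hub–authority graph* of a directed graph is an undirected bipartite graph. It has a hub vertex for each page with a forward-link, an authority vertex for each page with a backward-link, and an edge for each link. We write $d_v$ for the degree of a vertex and $w\sim v$ for adjacency. Each algorithm below finds a positive vector $x$ on the vertices with $F_v(x)=\lambda x_v$ for all $v$.

### 2.1 HITS and SALSA

HITS has $F_v(x)=\sum_{w\sim v}x_w$. SALSA has $F_v(x)=\sum_{w\sim v}x_w/d_w$, which is solved by $x_v=d_v$ and $\lambda=1$.

### 2.2 Variations

Both belong to the family that uses, at an authority $i$ and a hub $j$,

$$F_i(x)=d_i^{-p}\sum_{j\sim i}d_j^{-q}x_j,\qquad F_j(x)=d_j^{-q'}\sum_{i\sim j}d_i^{-p'}x_i. \tag{1}$$

HubAvg [4] has $q'=1$ and $p=q=p'=0$. The normalizations of Ding et al. [15] have $p=p'$ and $q=q'$. The nonlinear algorithm NORM [16] gives a hub the $\ell_\rho$ norm of the weights of its authorities, and we take $1\le\rho<\infty$.

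Our results cover all of these. They do not cover random jumps, updates that are only weakly increasing (MAX and AT($k$) in [4]), or updates of homogeneity less than one [17].

## 3 Definitions and notations

As in [5], a directed graph is *authority connected* if its hub–authority graph is connected. Thus pages with no backward-link are not counted as authorities, which is also how Propositions 2 and 4 of [1] use the term.

Fix $\Delta\ge3$. From now on, a *graph* is a finite connected hub–authority graph with at least one edge and with degrees at most $\Delta$. Any bipartite graph without isolated vertices is a hub–authority graph, with one page for each vertex. Isomorphisms map hubs to hubs and authorities to authorities. Let $N_r(v)$ be the induced ball of radius $r$ rooted at $v$. Let $U_r(v)$ be the rooted tree of non-backtracking walks from $v$ of length at most $r$.

**Definition 1.** *A local method of radius $r$ assigns to each vertex $v$ of each graph a function $F_v\geq 0$ of the nonnegative weights of its neighbours, such that:*

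- *$F_v$ is continuous, strictly increasing in each variable, and satisfies $F_v(tx)=tF_v(x)$ for $t\ge0$;*
- *every isomorphism from $N_r(v)$ to $N_r(v')$ carries $F_v$ to $F_{v'}$.*

*The method is cycle-blind if the second condition holds with $U_r$ in place of $N_r$.*

We assume $r\ge2$, which loses nothing. The algorithms of Sections 2.1 and 2.2 that we cover are cycle-blind with $r=2$.

A *solution* is a positive vector $x$ with $F(x)=\lambda x$. The authority vector $a$ and the hub vector $h$ are its restrictions to the two sides, each normalized to sum to 1. A page that is absent from a side has weight 0 there. Normalizing the two sides separately during the iteration gives the same fixed points, by homogeneity. All constants may depend on the method and on $\Delta$.

Let a perturbation change $G$ into $\tilde G$. Let $c_i$ be the number of perturbed backward-links of page $i$, and let $FP$ be the set of pages with a perturbed forward-link. The *charge* of the perturbation is the quantity $\sum_i c_ia_i+\sum_{j\in FP}h_j$ of [1], computed in $G$. As in the result of [1] for SALSA, we assume that

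$$\text{every page with } c_i>0 \text{ has a backward-link in } G. \tag{†}$$

**Definition 2.** *The stability constant $k(n)$ is the largest ratio of $\|a-\tilde a\|_1$ to the charge, over all distinct graphs $G,\tilde G$ on a common set of at most $n$ pages that satisfy (†). The method is stable if $k(n)$ is bounded.*

Two lemmas are used throughout.

**Lemma 1 (maximum principle).** *Let $x,z$ be positive and let $f=x/z$ coordinatewise. Suppose that $F_v(x)\ge\lambda x_v$ and $F_v(z)\le\lambda'z_v$, with $\lambda,\lambda'>0$. Then*
$$\max_{w\sim v}f_w\ge(\lambda/\lambda')f_v .$$
*If $\lambda\ge\lambda'$ and $f$ has its maximum at $v$, then $\lambda=\lambda'$, both hypotheses are equalities, and $f$ has its maximum at every neighbour of $v$.*

Proof: With $Q=\max_{w\sim v}f_w$ we have $\lambda x_v\le F_v(x)\le QF_v(z)\le Q\lambda'z_v$. The middle inequality is strict unless $f_w=Q$ for all $w\sim v$. ∎

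In particular, if the hypotheses hold with $\lambda\ge\lambda'$ outside a nonempty set $Z$ of a connected graph, then $f$ attains its maximum in $Z$. Exchanging $x$ and $z$ gives the statements for minima.

**Lemma 2.** *Every graph has a solution, unique up to scale. There is a constant $C_0$ such that $x_w\le C_0x_v$ whenever $w\sim v$.*

Proof: There are finitely many different functions $F_v$. Hence there are $\mu,M>0$ with $\mu\max_{w\sim v}x_w\le F_v(x)\le M\max_{w\sim v}x_w$. Brouwer's theorem, applied to $F(x)/\|F(x)\|_1$ on the simplex, gives a nonnegative eigenvector with $\lambda>0$. Since $\lambda x_v\ge\mu x_w$ for $w\sim v$, it is positive. The equation at a largest coordinate gives $\lambda\le M$, so we may take $C_0=M/\mu$. Uniqueness follows from Lemma 1. ∎

We test a method on graphs that can be joined together. A *piece* is a graph with at least two marked vertices, called *ports*. A port is an authority of degree one such that the $2r$ vertices following it have degree two. The port and these vertices form its *tail*.

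In a piece, a vertex other than a port uses the function it would have if every tail were prolonged beyond its port by a long path. Let $F_*(s,t)$ be the function of an authority in the middle of a long path. It is symmetric, and $F_*(s,s)=\kappa s$ for some $\kappa>0$. A port whose neighbour has weight $s$ uses the function $\kappa s$.

Both lemmas apply to pieces, so a piece $X$ has a solution and an eigenvalue $\lambda(X)$. The *double* of $X$ is the graph formed by identifying two copies of $X$ at all their ports. Its solution is the solution of $X$, repeated on both copies.

**Definition 3.** *A local method is balanced if all pieces have the same eigenvalue $\lambda_0$ and, within each piece, all ports have the same weight.*

*Example 1.* SALSA is balanced: $\lambda_0=1$, and the weight of a vertex is its degree in the double. HITS is not balanced. The double of a path is a cycle, with eigenvalue 2, while the double of a piece with a vertex of degree three properly contains a cycle and has a larger eigenvalue.

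## 4 Results

We show that balance decides the behaviour of a local method.

### 4.1 Instability of unbalanced methods

**Proposition 1 (Appendix).** *Let a local method be unbalanced. For every $\delta>0$ there are $K$ and $c>0$ with the following property. For all large $n$ there are graphs $G,\tilde G$ on $n$ pages that satisfy (†), and a set $S$ of pages, such that:*

- *$G$ and $\tilde G$ differ in at most $K$ links;*
- *the charge is at most $e^{-cn}$;*
- *$a(S)\ge1-\delta$ and $\tilde a(S)\le\delta$.*

*Consequently $k(n)=2^{\Theta(n)}$.*

The upper bound on $k(n)$ holds for every local method, because Lemma 2 gives every authority a weight of at least $C_0^{-2n}/n$.

The same graphs violate the unweighted definition of Borodin et al. (Definition 1 in [1]). Indeed, for $\delta<1/2$ and all $\gamma_1,\gamma_2\ge1$, we have $\|\gamma_1a-\gamma_2\tilde a\|_1\ge(\gamma_1+\gamma_2)(1-2\delta)\ge 2-4\delta$.

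### 4.2 Rigidity of balanced methods

**Proposition 2.** *For a balanced local method there is a constant $C$ such that, in every graph, the solution satisfies $x_u\le Cx_v$ for all vertices $u,v$. Consequently $k(n)=O(n)$.*

Proof: Call two numbers *comparable* if their ratio is bounded above and below by positive constants. Let $e$ be an edge of a graph $G$. Form a piece $G_e$ by replacing $e$ with a path of length three, and attaching to each of the two new vertices a path of length $2r+1$ or $2r+2$ that ends in a port. For a second edge $e'$, form $G_{e,e'}$ by doing this at both edges.

Let $x$ and $x'$ be the solutions of $G_e$ and $G_{e,e'}$. Both have eigenvalue $\lambda_0$. They satisfy the same equations at all vertices of $G_e$ outside the set $Z$ of vertices within distance $r$ of an end of $e'$. By Lemma 1, $x'/x$ attains its maximum and minimum in $Z$. By Lemma 2 its values on $Z$ are comparable, so all its values are comparable.

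The four ports of $G_{e,e'}$ have equal weights. By Lemma 2, the values of $x'$ at the ends of $e$ and $e'$ are therefore comparable, and hence so are the values of $x$. As $e'$ is arbitrary, the values of $x$ at all vertices of $G$ are comparable.

Now let $z$ be the solution of $G$, with eigenvalue $\lambda$. Given vertices $u$ and $v$, take $e$ incident to $u$ and consider $x/z$ on the vertices of $G$. If $\lambda\le\lambda_0$, its maximum is attained within distance $r$ of an end of $e$. Then $x_v/z_v=O(x_u/z_u)$, and so $z_u=O(z_v)$. If $\lambda\ge\lambda_0$, the minimum is attained there, and $z_v=O(z_u)$. Which case occurs does not depend on $u$ and $v$, so the first claim follows.

By (†), every perturbation then has charge at least $1/(Cn)$, and $\|a-\tilde a\|_1\le2$. ∎

Call a graph *small* if it is a tree of diameter at most $4r$. There are finitely many small graphs.

**Proposition 3 (Appendix).** *For a balanced local method there is a positive function $\psi$ on rooted trees of depth $2r$ such that*
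$$x_v=\psi(U_{2r}(v)) \tag{2}$$
*is a solution, with eigenvalue $\lambda_0$, on every graph that is not small and has girth greater than $2r+1$. If the method is cycle-blind, the condition on the girth is not needed. If at least two branches at the root of $U_{2r}(v)$ reach depth $r-1$, then $\psi(U_{2r}(v))$ depends only on $U_{r-1}(v)$.*

### 4.3 Stability/Instability of cycle-blind methods

**Proposition 4.** *For a cycle-blind local method the following are equivalent:*

1. *The method is stable.*
2. *$k(n)=2^{o(n)}$.*
3. *The method is balanced.*
4. *For some function $\psi$, formula (2) gives the solution on all graphs that are not small.*

*In this case, perturbing $K$ links of a graph with $n_a$ authorities gives $\|a-\tilde a\|_1=O(K/n_a)$.*

Proof: Clearly 1 implies 2. Proposition 1 shows that 2 implies 3, and Proposition 3 shows that 3 implies 4.

Assume 4, and let $K=\sum_ic_i\geq 1$ links be perturbed. If $G$ or $\tilde G$ is small, then $n_a\le K+O(1)$ and the bound $O(K/n_a)$ is trivial. Otherwise let $y,\tilde y$ be the unnormalized authority vectors given by (2). They differ only at vertices within distance $2r$ of a perturbed link, and there are $O(K)$ of these. Since $\psi$ takes finitely many values,
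$$\|a-\tilde a\|_1\le\frac{2\|y-\tilde y\|_1}{\|y\|_1}=O(K/n_a). \tag{3}$$
Every authority of $G$ has weight $\Omega(1/n_a)$, so by (†) the charge is $\Omega(K/n_a)$. This proves 1. ∎

Together with Proposition 1, this is a zero–two law. For a cycle-blind method, either every fixed number of links changes $a$ by an amount tending to 0 as $n_a$ grows, or a fixed number of links can change it by as close to 2 as we please.

The negative conclusions need no degree bound. If a cycle-blind method is defined for all degrees and is stable under (†) on all authority connected graphs, then Proposition 4 applies for every $\Delta$.

**Proposition 5.** *Let $F_v$ depend only on the side of $v$, its degree, and the degrees of its neighbours. If the method is stable, then there is a function $\varphi$ such that, on every graph that is not small, the weights of the pages of in-degree $d_i\ge2$ are proportional to $\varphi(d_i)$.*

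*The method (1) is stable if and only if $p+p'=q+q'=1$, and then $a_i\propto d_i^{\,p'}$.*

Proof: The method is cycle-blind with $r=2$, so the first claim follows from Proposition 4 and the last sentence of Proposition 3.

On a complete bipartite graph with hub degree $s$ and authority degree $t$, the method (1) has $\lambda^2=t^{1-p-p'}s^{1-q-q'}$. If the method is stable, this is the same for all $s,t\in\{2,3\}$ by Proposition 3. So both exponents vanish. Conversely, if they vanish, then $x_i=d_i^{\,p'}$ and $x_j=d_j^{\,q}$ form a solution on every graph, and Proposition 4 applies. ∎

Thus the normalizations of [15] are exponentially unstable except at $p=q=1/2$. HITS and HubAvg are exponentially unstable. So is NORM, for which $\lambda^2=ts^{1/\rho}$ on the same graphs.

## 5 Improvement by detecting short cycles

For general local methods we have shown that $k(n)$ is either $O(n)$ or $2^{\Theta(n)}$. We now show that $O(n)$ cannot be replaced by any smaller power of $n$. We also show that the condition on the girth in Proposition 3 cannot be dropped.

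**Proposition 6 (Appendix).** *Let $\Delta\ge9$ and $0<\beta<1$. There is a linear local method of radius 5 with*
$$k(n)=\begin{cases}\Theta(1)&\text{if }\beta<1/2,\\ \Theta(\log n)&\text{if }\beta=1/2,\\ \Theta(n^{1+\log_2\beta})&\text{if }\beta>1/2.\end{cases}$$
*For this method, the ratio of the weights of two co-cited pages can depend on a link arbitrarily far away.*

The method stores a signal in the difference between the weights of two vertices that have the same non-leaf neighbours. The signal fades by a factor $\beta$ at each step. So a stable method can have unbounded range without random jumps, although by Proposition 2 the effect on any ratio of weights stays bounded.

## 6 Conclusions

We determined how far the stability of SALSA in [1] extends among local methods on authority connected graphs of bounded degree. Among cycle-blind methods, it extends exactly to those whose eigenvector can be written down from a bounded neighbourhood. All others are exponentially unstable. To let endorsements travel an unbounded distance and remain stable, an algorithm has to leave this class, for instance through the random jumps of [1] or the short cycles of Section 5.

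Two questions remain open. We do not know whether every balanced method has $k(n)=o(n)$. We also do not know whether the classification extends to weakly increasing updates.

## 7 Appendix

### Proof of proposition 1

We first build a long chain on which the weight is exponentially concentrated. We then rearrange its light part into copies of its heavy part.

**Joining pieces.** Designate two ports of each piece as *left* and *right*. The piece $XY$ identifies the right port of $X$ with the left port of $Y$. The resulting *junction* $u$ is no longer a port and uses $F_*$. All other vertices keep their functions.

Scale the solutions of $X$ and $Y$ to agree at $u$, and call their union $z$. The neighbours of $u$ have weights $\lambda(X)z_u/\kappa$ and $\lambda(Y)z_u/\kappa$. This has two consequences.

- If $\lambda(X)=\lambda(Y)$, then $z$ is the solution of $XY$.
- If $\lambda(X)>\lambda(Y)$, then $\lambda(Y)z_u<F_u(z)<\lambda(X)z_u$. Hence $\lambda(Y)z\le F(z)\le\lambda(X)z$ everywhere, with strict inequalities at $u$. Comparing $z$ with the solution of $XY$ by Lemma 1 gives $\lambda(Y)<\lambda(XY)<\lambda(X)$.

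**The chain.** For pieces $A,B,A'$ and $m\ge2$, let $H_m=AB^mA'$, with solution $x$ and eigenvalue $\lambda_m$. Let $u_0,\dots,u_m$ be the junctions between its $m+2$ factors, and let $y_t=x_{u_t}$. We claim that $A,B,A'$ and $\theta\in(0,1)$ can be chosen so that, for each $m$, one of the following holds:

$$y_t\le\theta\max(y_{t-1},y_{t+1})\quad\text{for all }0<t<m, \tag{4}$$
$$\min(y_{t-1},y_{t+1})\le\theta y_t\quad\text{for all }0<t<m. \tag{5}$$

Suppose first that some piece $X$ has two ports of different weights. Take the heavier as left, the lighter as right, and $A=B=A'=X$. Then $y_t$ is a decreasing geometric sequence, and (4) holds.

Otherwise, since the method is unbalanced, there are pieces with $\lambda(A)>\lambda(A')$. Put $B=AA'$ and $\lambda_B=\lambda(B)$. Then
$$\lambda(A')<\lambda_B<\lambda(A),$$
and in the present case the left and right ports of $B$ have equal weights.

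We show that for some $\eta\in(0,\min(1,\lambda_B))$ and all $m$,
$$|\lambda_m-\lambda_B|\le\eta\ \Longrightarrow\ y_1\le(1-\eta)y_0\ \text{ and }\ y_m\le(1-\eta)y_{m-1}. \tag{6}$$

Suppose that the first inequality fails for arbitrarily small $\eta$. Normalize $y_0=1$ and restrict the corresponding solutions to the initial part $AB$. By Lemma 2, a subsequence converges to a positive vector $x^*$. It satisfies $F(x^*)=\lambda_Bx^*$ except possibly at $u_1$, and $x^*_{u_1}\ge x^*_{u_0}=1$.

Let $z$ be the union of the solutions of $A$ and $B$, with $z_{u_0}=z_{u_1}=1$. Then $F(z)\ge\lambda_Bz$, strictly on $A$. The graph $AB-u_1$ is connected. If $z/x^*$ had its maximum at a vertex other than $u_1$, Lemma 1 would propagate the maximum to $A$ and force equality there. So the maximum is attained only at $u_1$. This gives $x^*_{u_1}<1$, a contradiction.

If the second inequality fails for arbitrarily small $\eta$, take a limit $x^*$ on the final part $BA'$ in the same way. It has $x^*_{u_m}\ge x^*_{u_{m-1}}$. The union $z$ of the solutions of $B$ and $A'$ has $F(z)\le\lambda_Bz$, strictly on $A'$. So $x^*/z$ has its maximum only at $u_{m-1}$, which gives $x^*_{u_{m-1}}>x^*_{u_m}$. This contradiction proves (6).

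Now fix $m$ and consider three cases.

- **Case 1** ($|\lambda_m-\lambda_B|\le\eta$). Restrict $x$ to the first $m-1$ copies of $B$, and also to the last $m-1$ copies. These are two vectors on $B^{m-1}$ that satisfy the same equations except at its left and right ports. By Lemma 1 and (6),
$$y_{t+1}/y_t\le\max(y_1/y_0,\;y_m/y_{m-1})\le1-\eta$$
for all $t$. So (4) holds.
- **Case 2** ($\lambda_m>\lambda_B+\eta$). On the copy of $BB$ between $u_{t-1}$ and $u_{t+1}$, let $z$ be the solution of $BB$ that equals 1 at $u_{t-1},u_t,u_{t+1}$. By Lemma 1, every vertex other than the two ends has a neighbour at which $x/z$ is larger by a factor of at least $\lambda_m/\lambda_B$. Hence the maximum of $x/z$ is attained at an end and is at least $(\lambda_m/\lambda_B)y_t$. So (4) holds.
- **Case 3** ($\lambda_m<\lambda_B-\eta$). The same argument for minima gives $\min(y_{t-1},y_{t+1})\le(\lambda_m/\lambda_B)y_t$. So (5) holds.

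This proves the claim, with $\theta=\max\{1-\eta,\ \lambda_B/(\lambda_B+\eta)\}$. (In Case 3, note that $1-\eta/\lambda_B\le\lambda_B/(\lambda_B+\eta)$.)

Let $t^*$ maximize $y_t$, and let $D(t)$ be the distance from $t$ to $\{0,t^*,m\}$. Then
$$y_t\le\theta^{D(t)-1}y_{t^*}. \tag{7}$$
Under (4), start at $t$ and keep moving to an adjacent index whose value is larger by a factor of at least $1/\theta$. This walk never turns back, and it ends at $0$ or $m$. Under (5), the smaller neighbour of $t^*+1$ must be $t^*+2$, that of $t^*+2$ must be $t^*+3$, and so on. The same holds to the left of $t^*$.

**The perturbation.** Let $G$ be the double of $H_m$. Assign each junction to the factor on its left. Then $G$ consists of a *head* (from $A$), $m$ isomorphic *blocks* (from $B$) and a *foot* (from $A'$). Consecutive parts are joined by two edges, always in the same way.

Fix an integer $L\ge\max(2,1/\delta)$. Choose a constant $g$ so that $Lg$ blocks contain enough hubs and authorities to build $L-1$ heads and $L-1$ feet, with $L$ hubs and $L$ authorities to spare. For a large integer $\tau$, put $\ell=6\tau$ and $m=L(\ell+g)$.

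Call block $t$ *light* if $D(t)\ge\tau$. By (7) and Lemma 2, every vertex of a light block has normalized weight $O(\theta^\tau)$. This is true for hubs as well, because a hub adjacent to $u_{t^*}$ has weight at least $y_{t^*}/C_0$.

At most $4\tau+2\le\ell$ blocks have $D(t)\le\tau$. Choose a set $J$ of exactly $\ell$ blocks that contains all of them and is a union of at most three intervals. Every block outside $J$ is light, and so is every block of $J$ adjacent to one outside $J$. Perturb $G$ as follows.

1. Cut $J$ from the other blocks and close its gaps. With the head and the foot, it becomes a copy of the double of $H_\ell$. Let $S$ be the set of authorities of this copy.
2. Cut and join $(L-1)\ell$ of the other blocks into $L-1$ chains of $\ell$ blocks. This takes $O(L)$ changes, since these blocks lie in at most two intervals.
3. Delete all edges of the remaining $Lg$ blocks. Use their vertices to give each new chain a head and a foot. There are now $L$ copies of the double of $H_\ell$.
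4. Choose an edge $\{j,i\}$ inside a light block of the first copy, with $j$ a hub. In copy $s$, replace the corresponding edge by a path $j,\,i_s,\,j_s,\,i$ through two spare vertices. Add the edges $\{j_s,i_{s+1}\}$, with indices modulo $L$. Unused vertices become pages without links.

The result $\tilde G$ is connected and has degrees at most $\Delta$. It has an automorphism that permutes the $L$ copies cyclically. By uniqueness of the solution, $\tilde a(S)\le1/L\le\delta$.

All authorities of $G$ outside $S$ lie in light blocks, so $a(S)\ge1-O(m\theta^\tau)$. The number $K$ of perturbed links is bounded independently of $\tau$. Their ends are all vertices of light blocks of $G$. So (†) holds and the charge is $O(K\theta^\tau)$.

Finally, the number of vertices of $G$ is an increasing linear function of $\tau$. Adding a bounded number of pages without links gives every large $n$. ∎

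### Proof of proposition 3

Scale the solution of every piece to equal 1 at its ports, which is possible by balance. A *branch* at a vertex $w$ of a tree is a component of the tree minus $w$.

Let $U$ be a rooted tree of depth $R$. A *completion* of $U$ is a piece that is a tree, has $U$ as the ball of radius $R$ about the root, and has all its tails outside $U$. A completion exists: attach a new vertex to a deepest vertex of $U$, and give it two long paths ending in ports.

We use the following observation.

(∗) *Let $X,X'$ be completions of the same ball $N_{r-1}(w)$, and suppose that they have a branch $Y$ at $w$ in common. Then $x_v/x_w=x'_v/x'_w$ for all $v\in Y$.*

Indeed, the ball of radius $r$ about a vertex of $Y$ meets the other branches only within $N_{r-1}(w)$. So $x$ and $x'$ satisfy the same equations on $Y$, with the same eigenvalue $\lambda_0$. By Lemma 1, the maximum and minimum of $x/x'$ on $Y\cup\{w\}$ are both attained at $w$.

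**Step 1.** Let $U$ have root $w$ and depth $r-1$, and let two of its branches, numbered 1 and 2, reach that depth. We show that $x_w$ is the same in any two completions $X,X'$.

If branch 1 of $X$ has no port, attach a long path ending in a port to one of its deepest vertices. Some other branch has a port, and (∗) for that branch shows that $x_w$ does not change. So we may assume that branch 1 of $X$ has a port and, likewise, that branch 2 of $X'$ has a port.

Replace branch 1 of $X'$ by branch 1 of $X$. This gives a third completion $X''$. Applying (∗) at the port in branch 1 gives $x''_w=x_w$. Applying it at the port in branch 2 gives $x''_w=x'_w$.

**Step 2.** Let $U$ have root $v$ and depth $2r$. We show that $x_v$ is the same in all completions.

Take a path $v=w_0,w_1,\dots,w_{2r}$ to a deepest vertex. Let $s$ be the least index such that some branch at $w_s$ not containing $w_{s+1}$ reaches distance $r-1$ from $w_s$. Then $s\le r-1$, and $s$ is determined by $U$. Every completion of $U$ is a completion of $N_{r-1}(w_s)$. By Step 1, $x_{w_s}$ is the same in all of them.

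If $s>0$, then by minimality the branch at $w_s$ that contains $v$ lies within distance $r-1$ of $w_s$. It therefore lies within depth $2r-2$ of $U$ and is common to all completions. By (∗), $x_v/x_{w_s}$ is also the same in all of them.

Define $\psi(U)$ to be the common value of $x_v$. Step 1 gives the last sentence of the proposition.

**Step 3.** Let $G$ be a graph that is not small. Then every vertex $v$ starts a non-backtracking walk of length $2r+1$. Let $X$ be a completion of $U_{2r+1}(v)$. It is also a completion of $U_{2r}(w)$ for $w=v$ and for every neighbour $w$ of $v$. So its solution equals $\psi(U_{2r}(w))$ at these vertices.

The function $F_v$ is the same in $X$ and in $G$ if the method is cycle-blind. It is also the same if the girth of $G$ exceeds $2r+1$, since then $N_r(v)\cong U_r(v)$. In either case, the equation at the root of $X$ says that (2) satisfies the equation at $v$ in $G$, with eigenvalue $\lambda_0$. ∎

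### Proof of proposition 6

**The method.** Call a vertex *inner* if it is not a leaf, and let $I(v)$ be the set of inner neighbours of $v$. A *pair* $P=\{v^+,v^-\}$ consists of two vertices such that:

- $I(v^+)=I(v^-)$, this set has between 2 and 6 elements, and no third vertex has the same set;
- $v^+$ is adjacent to one, two or three leaves, and $v^-$ to none.

The *label* of $P$ is its number of leaves modulo 3. Pairs are disjoint. An inner vertex that is adjacent to one member of a pair is adjacent to both, so adjacent pairs are joined by all four edges. If exactly one pair adjacent to $P$ has label one less than that of $P$, it is the *parent* of $P$. Otherwise $P$ is a *root*.

A leaf copies the weight of its neighbour, and the centre of a star averages the weights of its leaves. For any other vertex $v$, let $M_v(x)$ be the mean of $x$ over $I(v)$, and put

$$E_v(x)=\begin{cases}M_v(x)&\text{if $v$ is in no pair,}\\ (1\pm\tfrac12)M_v(x)&\text{if $v=v^\pm$ is in a root,}\\ (1-\beta)M_v(x)+\beta x_{u^\pm}&\text{if $v=v^\pm$ is in a pair with parent }\{u^+,u^-\}.\end{cases}$$

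If $v$ has no leaves, let $F_v=E_v$. Otherwise let $F_v$ be the average of $E_v$ and the mean weight of the leaves of $v$. This function is linear with positive coefficients, and it is determined by $N_5(v)$.

Put $\sigma_P=\beta^d/2$ if following parents from $P$ reaches a root after $d$ steps, and $\sigma_P=0$ if it never does. Give $v^\pm\in P$ the weight $1\pm\sigma_P$, every other inner vertex the weight 1, and every leaf the weight of its neighbour. (On a single edge, take both weights equal to 1.)

For an inner vertex $v$, the set $I(v)$ is a union of pairs and of unpaired vertices, so $M_v(x)=1$. Hence $x$ is the solution, with $\lambda=1$. All its entries lie in $[1/2,3/2]$. Write $\phi(n)$ for $1$, $\log n$ or $n^{1+\log_2\beta}$, according as $\beta$ is less than, equal to or greater than $1/2$.

**Upper bound.** Let $K$ links be perturbed. Call a vertex *touched* if it is within distance 5 of a perturbed link in $G$ or $\tilde G$, and call a pair touched if one of its members is. There are $O(K)$ touched vertices. Together with their leaves they contribute $O(K)$ to $\|x-\tilde x\|_1$.

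Let $P$ be an untouched pair. If its chain of parents meets no touched pair, then $\sigma_P$ is unchanged. If the chain first meets a touched pair after $d$ steps, then the old and new values of $\sigma_P$ both lie in $[0,\beta^d/2]$.

A pair is adjacent to at most three pairs, and a pair with a parent has at most two children. So at most $3\cdot2^{d-1}$ pairs have a given pair as their $d$-th ancestor. There are at most $n$ pairs, so each touched pair accounts for a change of
$$O\Big(\sum_{0\le d\le\log_2n}(2\beta)^d+n\beta^{\log_2n}\Big)=O(\phi(n)).$$
The remaining weights do not change. As in (3), $\|a-\tilde a\|_1=O(K\phi(n)/n_a)$. The charge is at least $K/(3n_a)$, so $k(n)=O(\phi(n))$.

**Lower bound.** Take a complete binary tree of depth $R\ge2$. Replace each node by two vertices $v^+,v^-$ and each edge by four edges. Attach $1+(d\bmod3)$ leaves to each $v^+$ at depth $d$. For each node at depth $R$, add one vertex adjacent to both of its vertices. Choose the sides so that depth $R$ consists of authorities.

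The degrees are at most 9, and each side has $\Theta(2^R)$ vertices. The pairs are exactly the nodes of the tree, with the same parents as in the tree. So $\sigma=\beta^d/2$ at depth $d$.

Delete the edge to the single leaf of the root. The root is then no longer a pair, its children become roots, and $\tilde\sigma=\beta^{d-1}/2$ at every depth $d\ge1$. In particular the ratio $x_{v^+}/x_{v^-}$ changes at depth $R$, which proves the last claim of the proposition.

Let $W$ and $\tilde W$ be the total unnormalized authority weights before and after the deletion, and consider a pair of authorities at depth $d\ge1$. If $\tilde W\le W$, the normalized weight of $v^+$ rises by at least $(\tilde\sigma-\sigma)/W$. Otherwise that of $v^-$ falls by at least this amount. Therefore
$$\|a-\tilde a\|_1\ge\frac{1-\beta}{2\beta W}\sum_{\substack{1\le d\le R\\ d\equiv R\ (\mathrm{mod}\ 2)}}(2\beta)^d=\Omega\big(\phi(2^R)/2^R\big).$$
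The perturbation satisfies (†) and has charge $O(2^{-R})$. Taking $R$ as large as $n$ pages allow gives $k(n)=\Omega(\phi(n))$. ∎
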